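# Bias Is Necessary for Long-Horizon Meta Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Practical meta reinforcement learning (meta-RL) runs on biased gradient estimates. Tang (2021) explained this by showing that the standard unbiased estimate has variance $\Theta(N)$, where $N$ is the inner loop sample size. That leaves open whether a better unbiased estimate would make bias unnecessary. We prove bounds that hold for all estimates, including those that explore adaptively and stop at random times, in rapidly mixing MDPs with horizon $H$ and $S$ states. (1) For $H=N$, every unbiased meta-gradient estimate that uses $\mathcal O(N)$ episodes has worst-case variance $\Omega(N)$, while the optimal mean squared error is $\Theta(\log^2N/N)$. (2) For the MAML gradient in large state spaces, the least variance attainable with $n$ episodes and small bias $b$ is proportional to $\min\{H,\log(1/b),\log S\}^2/n$. (3) In particular, exact unbiasedness is cheap in moderately sized state spaces, and costs a factor of nearly $H^2$ in exponentially large ones. (4) For Hessian estimation, a gap of nearly $H$ remains even when the exact critic is given.

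## 1 Introduction

Gradient-based meta-RL looks for a policy that performs well after a policy gradient (PG) update on a new task (Finn et al., 2017). Training requires the derivative of the updated policy's value through that update. A long line of work has sought unbiased estimates of this meta-gradient with manageable variance (Al-Shedivat et al., 2018; Foerster et al., 2018; Liu et al., 2019; Fallah et al., 2021). Biased estimates nevertheless tend to perform better.

**Motivation.** Tang (2021) asked what is gained by accepting bias. That paper showed that the unbiased score function (SF) estimate can have variance $\Theta(N)$. It also showed that a linearized score function (LSF) estimate has bias $\mathcal O(1/\sqrt N)$ and inner loop variance $\mathcal O(1/N)$. It suggested that bias is necessary, and left open both the dependence on the horizon and the reason that biased Hessian estimates help further. A comparison of two estimates cannot establish necessity, since a new baseline or sampling scheme might close the gap. We need a lower bound against every unbiased procedure.

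**Our focus.** We consider long episodes in environments that forget their past at a fixed rate. The value function is then smooth uniformly in $H$, so large variance cannot be blamed on a large gradient. An estimate may interact with the environment in any way, subject only to a bound on its expected number of episodes.

**Summary of this work.**

- **Necessity of bias.** For the $N$-sample objective with $H=N$, the gap between variance $N$ and error $1/N$ holds, up to logarithms, between the best unbiased and the best biased estimate (Theorem 6.1).
- **The optimal trade-off.** For the MAML gradient and the value Hessian, we give matching bounds on the variance in terms of the bias, horizon, number of states and budget (Theorem 6.2).
- **Exact unbiasedness at logarithmic cost.** The matching upper bound includes an unbiased estimate whose variance grows only as $\log^2S$ (Section 4).
- **The limits of critics.** An exact critic can remove the horizon from the variance of unbiased PG estimates while leaving it in that of every unbiased Hessian estimate (Proposition 3.4).

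Our lower bounds are driven by the horizon. We do not claim that large $N$ forces bias when $H$ is fixed.

## 2 Background

### 2.1 Task-based Reinforcement Learning

The meta-gradient is an average over tasks, so we fix one task and omit it from the notation. Our upper bounds hold for each task, and our lower bounds need only one.

An episode is $(s_t,a_t)_{t=1}^H$, with $s_1$ fixed and a finite action set. States carry their time index, and there are at most $S\ge\max\{H,3\}$ of them in total. Rewards $r_t=r(s_t,a_t)\in[-1,1]$ are paid during the last $W$ steps:
$$
R=\frac1W\sum_{t\in\mathcal P}r_t,\qquad \mathcal P=\{H-W+1,\dots,H\},\qquad V(\theta)=\mathbb E_\theta[R].
$$
Thus $W=1$ gives a terminal reward and $W=H$ the average reward. A discount factor can be absorbed into $r$. Write $u_t=\nabla\log\pi_\theta(a_t|s_t)$ and $U=\sum_tu_t$. The norm of a tensor is the Euclidean norm of its entries, and its variance is the sum of their variances.

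**Assumption 2.1** (Smooth parameterization). The policy is positive and smooth in $\theta$, and $\|\nabla^j\log\pi_\theta(a|s)\|\le G$ for $1\le j\le5$.

**Assumption 2.2** (Mixing). Under every $\pi_\theta$, the laws of $s_{t+t_{\rm mix}}$ started from any two states at step $t\le H-t_{\rm mix}$ are within $1/4$ in total variation.

We fix $G\ge5$, $t_{\rm mix}\ge1$ and the inner step size $\eta>0$. Constants $c,C>0$ and $\rho\in(0,1)$, including those in asymptotic notation, depend only on these three numbers. They may change from line to line.

### 2.2 Meta Reinforcement Learning

Let $\phi_i=R_iU_i$ be computed from $N$ independent episodes of $\pi_\theta$, and let $\theta'_N=\theta+\frac\eta N\sum_i\phi_i$. The $N$-sample objective and the MAML objective are
$$
F_N(\theta)=\mathbb E[V(\theta_N')],\qquad F_\infty(\theta)=V(\theta+\eta\nabla V(\theta)).
$$
Their gradients are $J_N$ and
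$$
J_\infty(\theta)=(I+\eta\nabla^2V(\theta))\,\nabla V(\theta+\eta\nabla V(\theta)).
$$
The variance of $\theta_N'$ can be of order $H/N$. We take $N\ge H$, so that it stays bounded.

### 2.3 General Gradient Estimates

A *class* fixes the states, actions, rewards, policy family, $H$ and $W$. It contains all transition kernels satisfying Assumption 2.2.

An *estimate* knows the class and $\theta$, but not the kernel. It runs episodes from $s_1$, choosing actions by any randomized, history-dependent rule. It decides when to stop and returns a value. It has *budget* $n\ge1$ if its expected number of episodes is at most $n$ for every kernel. Its *bias*, *variance* and mean squared error (*MSE*) are suprema over the class.

For a bias tolerance $0\le b\le1/e$, define
$$
\Lambda=\min\{H,\ \log(1/b),\ \log S\},\qquad \log(1/0)=\infty .
$$

## 3 Lower Bounds for All Gradient Estimates

We construct an MDP in which old actions have a faint effect on the reward. The effect travels through a memory that is stored in the state, but under an unknown encoding. An estimate with very small bias must account for the effect without seeing when the memory has been erased. Proofs are in Appendix B.

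### 3.1 An MDP with Encoded Memory

The class $\mathcal M^*$ has actions $a=\pm1$ and policy $\pi_\theta(a)=e^{\theta a}/(2\cosh\theta)$, with $\theta\in\mathbb R$. This policy satisfies Assumption 2.1. At each step $t\ge2$, the state consists of a label $z_t\in\{1,\dots,\lfloor S/(2H)\rfloor\}$ and a sign $y_t=\pm1$. We set $y_1=0$. The reward is $r_t=(y_t+a_t)/2$, and targets are evaluated at $\theta=0$.

Fix a memory length $1\le\ell\le H/2$, a function $\psi:\{\pm1\}^\ell\to[-1,1]$, and a *signal* $0\le\delta\le16^{-\ell}$. Put $\kappa=4^\ell\delta$. An instance has three parts.

1. **Memory.** A word $w_t$ of length at most $\ell$ starts empty. At each transition it is erased with probability $3/4$. Otherwise the current action is appended, and the last $\ell$ letters are kept.
2. **Sign.** The mean of $y_t$ is $\kappa\psi(w_t)$ if $t\in\mathcal P$ and $w_t$ has length $\ell$. Otherwise it is zero.
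3. **Encoding.** At each step, the words are assigned disjoint sets of $q$ labels each. The label $z_t$ is uniform on the set assigned to $w_t$. Unused labels behave like the empty word.

For each encoding this is an MDP, because $z_t$ determines $w_t$. Erasure gives Assumption 2.2 in one step. The law of the actions and signs under $\pi_\theta$ does not depend on the encoding, so neither do $V$, $J_N$ and $J_\infty$.

Let $\mathcal P'=\{t\in\mathcal P:t>\ell\}$ and $\Psi(\theta)=\mathbb E_\theta\psi(a_1,\dots,a_\ell)$. The value function is
$$
V_\delta(\theta)=\tfrac12\tanh\theta+\lambda\delta\Psi(\theta),\qquad \lambda=\frac{|\mathcal P'|}{2W}\in\left[\tfrac14,\tfrac12\right]. \tag{1}
$$
Unless stated otherwise, $\psi(a)=-\cos(\omega\sum_ia_i)$ with $\omega=\ell^{-1/2}$. Then $\Psi(\theta)=-\mathrm{Re}(\cos\omega+\mathrm i\tanh\theta\sin\omega)^\ell$. For $\ell\ge2$,
$$
\Psi'(0)=0,\qquad \Psi''(0)=\ell(\ell-1)\sin^2\omega\cos^{\ell-2}\omega\ge c\ell,\qquad |\Psi'|\le\sqrt\ell. \tag{2}
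$$
The last bound is Cauchy–Schwarz applied to the score formula. A signal of size $\delta$ therefore moves the Hessian by order $\delta\ell$.

**Lemma 3.1.** Suppose
$$
0<\delta\le\min\{16^{-\ell},(28\sqrt{nW})^{-1}\},\qquad S\ge64H^22^\ell\delta^{-6}.
$$
For any $\psi$, let a real target equal $f_0$ on all instances with signal $0$, and $f_0+\Delta$ on all instances with signal $\delta$, where $\Delta>0$. Every estimate with budget $n$ satisfies the following.

(a) Its MSE is at least $\Delta^2/12$.

(b) If its bias is at most $\Delta/8$, its variance is at least $\Delta^2/(1600\,nW\delta^2)$.

The bound in (b) depends only on $\Delta/\delta$. For an unbiased estimate, the faintness of the signal is therefore no help.

### 3.2 The $N$-sample Meta-RL Objective

**Theorem 3.2.** Let $C\le H\le N$, and let $S$ be sufficiently large in terms of $N$ and $n$. On $\mathcal M^*$:

(a) Every unbiased estimate of $J_N$ with budget $n$ has variance at least $cH^2/(nW)$.

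(b) If $H=N$, $W=1$ and $n=8N$, every estimate of $J_N$ with budget $n$ has MSE at least $c\log^2N/N$.

### 3.3 The MAML Objective and Hessian Estimation

**Theorem 3.3.** Suppose $\Lambda\ge C$, $b\le(nW)^{-1/2}$ and $S\ge(nH)^6$. On $\mathcal M^*$, every estimate of $J_\infty$ or $\nabla^2V$ with budget $n$ and bias at most $b$ has variance at least $c\Lambda^2/(nW)$.

With $\Lambda$ evaluated at $b=(nW)^{-1/2}$, the same bound holds for the MSE of every estimate with budget $n$, whatever its bias.

**Proposition 3.4.** Under the same conditions, change the reward to $r_t=y_ta_t$ and give the estimate the exact action-value function of the current policy. Then $\nabla V$ has an unbiased estimate with budget $n$ and variance $\mathcal O(1/(nW))$. Every estimate of $\nabla^2V$ with budget $n$ and bias at most $b$ has variance at least $c\Lambda/(nW)$.

## 4 Windowed Score Function Gradient Estimates

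The results of this section hold on every class and at every $\theta$.

### 4.1 Derivatives of the Value Function

For an interval $I$ of steps, define
$$
B_j^I=\frac{\nabla^j\prod_{k\in I}\pi_\theta(a_k|s_k)}{\prod_{k\in I}\pi_\theta(a_k|s_k)}.
$$
Run two independent episodes, and use the rewards $r_t'$ of the second as baselines for the first. For a window length $L$, set
$$
\hat D_j(\theta)=\frac1W\sum_{t\in\mathcal P}(r_t-r'_t)\,B_j^{[\max\{1,t-L+1\},\,t]}. \tag{3}
$$

**Proposition 4.1.** For $j\in\{1,2,3\}$, the estimate $\hat D_j$ of $\nabla^jV$ has bias at most $C\rho^L$, and is unbiased if $L\ge H$. Moreover,
$$
\|\hat D_j-\mathbb E\hat D_j\|_{L^4}\le C\sqrt{L^j/W}.
$$

The terms omitted from (3) can be estimated by coupling two trajectories. The kernel is unknown, but a coupling can be built from $\mathrm{poly}(S)$ episodes. Once $L$ is a large multiple of $\log S$, the omitted terms are so small that we can afford to do this very rarely.

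**Proposition 4.2.** For $j\in\{1,2,3\}$ and $0\le b\le1/e$, there is an estimate $\tilde D_j$ of $\nabla^jV$ with budget $3$, bias at most $b$, and
$$
\|\tilde D_j-\mathbb E\tilde D_j\|_{L^4}\le C\sqrt{\Lambda^j/W}.
$$

### 4.2 Gradient Estimate for the MAML Objective

Combining these estimates with randomized multilevel Monte Carlo gives the following.

**Theorem 4.3.** For $n\ge C\Lambda^2$, there is an estimate of $J_\infty$ with budget $n$, bias at most $b$, and variance at most $C(\Lambda^2/(nW)+b^2)$.

### 4.3 Gradient Estimate for the $N$-sample Objective

When $H$ is comparable to $N$, the inner loop noise does not vanish, and $J_\infty$ can be far from $J_N$. Let $\xi$ be Gaussian with the mean and covariance of $\theta_N'$. Define
$$
A_j=\mathbb E\nabla^jV(\xi),\qquad T=-\frac1H\sum_{k=1}^H\nabla\,\mathbb E_\theta[R^2\nabla u_k].
$$
For a matrix $A$, the vector $T[A]$ contracts $A$ with the two indices of $\nabla u_k$.

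**Lemma 4.4.** If $H\le N$, then
$$
J_N=(I+\eta\nabla^2V(\theta))A_1+\frac{\eta^2H}{2N}T[A_2]+\mathcal O(N^{-1/2}).
$$

The first term has the form of the LSF estimate. The second records how $\theta$ changes the inner loop noise.

**Algorithm 1.** Take $L=\lceil C\log N\rceil$, and use fresh episodes in each step.

1. Let $\bar D_1,\bar D_2$ be independent averages of $N$ copies of $\hat D_1(\theta),\hat D_2(\theta)$.
2. Collect $\phi_1,\dots,\phi_N$ under $\pi_\theta$. With independent standard Gaussians $\gamma_{im}$, set $\xi_m=\theta+\eta\bar D_1+\frac\eta N\sum_i\gamma_{im}\phi_i$ for $m\le N$.
3. Run two episodes at each $\xi_m$, and set $\hat A_j=\frac1N\sum_m\hat D_j(\xi_m)$ for $j=1,2$.
4. For each of $N$ episodes under $\pi_\theta$, draw $t,t'\in\mathcal P$ and $k\le H$ independently and uniformly. Let $U_{\rm loc}$ sum the scores at distance less than $L$ from $\{t,t',k\}$. Let $\hat T$ average $-r_tr_{t'}(\nabla^2u_k+\nabla u_k\otimes U_{\rm loc})$.
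5. Return $(I+\eta\bar D_2)\hat A_1+\frac{\eta^2H}{2N}\hat T[\hat A_2]$.

**Theorem 4.5.** For $N\ge\max\{H,2\}$, Algorithm 1 uses $8N$ episodes and estimates $J_N$ with MSE at most $C\log^2N/N$.

## 5 Discussion on Prior Work

**Bias and variance of meta-gradients.** Tang (2021), Liu et al. (2022) and Vuorio et al. (2022) analyze particular estimates. Beikmohammadi et al. (2026) sharpen the inner loop bias of a plug-in estimate to the inverse batch size. To our knowledge, no earlier result separates all unbiased meta-gradient estimates from biased ones.

**Truncated credit assignment.** Discarding or discounting old scores is a classical idea. Baxter and Bartlett (2001) remark on the apparent difficulty of unbiased estimation without a recurrent state. Estimate (3) is a windowed form of DiCE (Foerster et al., 2018), close in spirit to Rothfuss et al. (2019) and Farquhar et al. (2019). What we add is a sharp analysis and a proof that, in the regime of Theorem 6.2, no other method has a better worst-case MSE.

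**Lower bounds.** Huang and Jiang (2020) give Cramér–Rao bounds for PG estimation. Farias et al. (2022) use a Cramér–Rao bound to show a price of unbiasedness in Markovian experiments, against a competitor whose bias does not vanish. Our bounds allow adaptive data collection and cover vanishing levels of bias.

The Hellinger step in Lemma 3.1 follows the method of Derumigny and Schmidt-Hieber (2023). Hiding a small model behind a random partition of many states appears in offline RL (Foster et al., 2022). Hu and Wager (2023) prove that truncated histories are rate-optimal for off-policy evaluation in mixing, partially observed processes.

**Removing bias.** Coupled trajectories are standard in weak derivative estimation (Pflug, 1996). Göbel et al. (2024) use a rare, expensive computation to make Markov chain sampling exact, with overhead logarithmic in the size of the state space. They can compute transition probabilities, whereas Proposition 4.2 uses only episodes. The multilevel step in Theorem 4.3 adapts Blanchet and Glynn (2015).

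## 6 The Optimal Bias-Variance Trade-off

### 6.1 Main Results

Theorems 3.2 and 4.5 give the necessity of bias for the objective studied by Tang (2021).

**Theorem 6.1.** For every large $N$, there is a class with horizon $H=N$, two actions, one parameter and $|R|\le1$ on which, among estimates of $J_N(0)$ with budget $8N$,
$$
\inf_{\rm unbiased}\mathrm{MSE}=\Omega(N),\qquad \inf_{\rm all}\mathrm{MSE}=\Theta\!\left(\frac{\log^2N}{N}\right).
$$

For the target $J_\infty$ or $\nabla^2V$, let $\mathcal V(n,b)$ be the least variance attainable with budget $n$ and bias at most $b$. We take the worst case over $\theta$ and over classes with the given $H,W,S$. Theorem 3.3, Proposition 4.2 and Theorem 4.3 determine this quantity.

**Theorem 6.2.** If $\Lambda\ge C$, $n\ge C\Lambda^2$, $0\le b\le(nW)^{-1/2}$ and $S\ge(nH)^6$, then
$$
\mathcal V(n,b)=\Theta\!\left(\frac{\min\{H,\log(1/b),\log S\}^2}{nW}\right).
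$$
If the conditions hold at $b=(nW)^{-1/2}$, the minimax MSE is $\Theta(\min\{H,\log(nW)\}^2/(nW))$.

In this regime, allowing bias reduces the optimal error by a factor of order
$$
\left(\frac{\min\{H,\log S\}}{\min\{H,\log(nW)\}}\right)^2 .
$$
Bias gives an unbounded gain exactly when both the horizon and the number of bits in a state are much larger than $\log(nW)$.

### 6.2 Performance Guarantee

**Corollary 6.3.** Suppose every task satisfies Assumptions 2.1 and 2.2, and let $\bar F$ be the task average of $F_\infty$. For $0<\epsilon\le1/e$, gradient ascent with the estimate of Theorem 4.3 finds a point with $\mathbb E\|\nabla\bar F\|^2\le C\epsilon^2$. It uses $\mathcal O(\epsilon^{-4}\log^2(1/\epsilon))$ episodes in expectation, uniformly in $H$ and $S$.

## 7 Conclusion

At long horizons and in large state spaces, no unbiased meta-gradient estimate can compete with biased ones in the worst case. The cost comes from insisting on zero or extremely small bias. A polynomially small bias already gives the optimal error.

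Several questions remain. We have not matched the $\Omega(N)$ bound with an unbiased estimate at finite $N$, nor optimized the dependence on $t_{\rm mix}$. Our lower bounds do not cover small state spaces or simulators that can be reset to arbitrary states.

## Appendix A: Useful Inequalities

**Martingales.** For Hilbert space valued martingale differences and fixed $p\ge2$, Burkholder's inequality (Burkholder, 1991) and Minkowski's inequality give
$$
\Big\|\sum_kX_k\Big\|_{L^p}^2\le C_p\sum_k\|X_k\|_{L^p}^2. \tag{4}
$$
For $1\le i\le5$, $B_i^{\{k\}}$ is bounded and has mean zero given the history through $s_k$. With $\mathrm{Sym}$ denoting symmetrization, Leibniz's rule gives
$$
B_j^{[a,k]}-B_j^{[a,k)}=\sum_{i=1}^j\binom ji\mathrm{Sym}\big(B_{j-i}^{[a,k)}\otimes B_i^{\{k\}}\big).
$$
By (4) and induction on $j$, for intervals of length at most $L$,
$$
\|B_j^{[a,k]}\|_{L^p}\le CL^{j/2},\qquad \|B_j^{[a,k]}-B_j^{[a,k)}\|_{L^p}\le CL^{(j-1)/2}. \tag{5}
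$$
In particular, $\|U\|_{L^p}\le C\sqrt H$.

**Gaussian comparison.** Differentiating along the segment between the parameters gives
$$
\big\|\mathbb Ef(\mathcal N(m,\Sigma))-\mathbb Ef(\mathcal N(m',\Sigma'))\big\|\le\sup\|\nabla f\|\,\|m-m'\|+\tfrac12\sup\|\nabla^2f\|\,\|\Sigma-\Sigma'\|. \tag{6}
$$

**Mixing.** Suppose $X$ depends on steps up to $p$, $Y$ depends on steps from $p+d$ on, and both have norm at most $C$. Iterating Assumption 2.2 gives
$$
\|\mathbb E[X\otimes Y]-\mathbb EX\otimes\mathbb EY\|\le C\rho^d. \tag{7}
$$

Expand $B_j^I=\sum_{\mathbf k\in I^j}\beta_{\mathbf k}$, where the $i$-th derivative acts on the policy factor at step $k_i$. Up to the order of its indices, $\beta_{\mathbf k}$ is a tensor product of factors $B_m^{\{k\}}$ with $m\ge1$, at distinct steps. Any nonempty subproduct has mean zero, by conditioning on the history before its last action.

**Lemma A.1.** Let $f$ be a product of at most four bounded, possibly tensor-valued factors. Each factor depends on one *marked* step and not on $\theta$. The chain may start from any state at any step.

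(a) For $1\le j\le5$, if some $k_i$ is at distance $d$ from the set of marked steps, then $\|\mathbb E[f\otimes\beta_{\mathbf k}]\|\le C\rho^d$. Consequently $\|\nabla^j\mathbb E_\theta f\|\le C$ and $\|\nabla^jV\|\le C$.

(b) Let $v_t=\mathbb E_\theta r_t$ and $Q_{k,t}(s)=\mathbb E_\theta[r_t\mid s_k=s]$. For $0\le j\le3$ and $k\le t$,
$$
\|\nabla^jQ_{k,t}(s)-\nabla^jv_t\|\le C\rho^{t-k}.
$$

*Proof.* (a) Assume $d\ge1$. The other entries of $\mathbf k$ cut each of $[k_i-d,k_i]$ and $[k_i,k_i+d]$ into at most $j$ pieces. So each side has a piece of length at least $d/j$. The factors of $\beta_{\mathbf k}$ between these two pieces have a mean-zero product, and are separated by $d/j$ from all other factors. Apply (7) on both sides.

There are $\mathcal O((d+1)^j)$ tuples whose largest distance from the marked steps is $d$. Summing over $d$ bounds the derivative.

(b) The case $j=0$ is mixing. Otherwise, expand both derivatives over tuples. By (a), tuples with an entry before $(k+t)/2$ contribute at most $C\rho^{t-k}$ to either derivative. Each remaining term depends only on steps from $(k+t)/2$ on, so its two expectations differ by at most $C\rho^{t-k}$. There are at most $(t-k+1)^j$ such terms, and this factor is absorbed by enlarging $\rho$. ∎

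By Leibniz's rule, the derivative bound in (a) also holds for factors that depend on $\theta$ with bounded derivatives.

## Appendix B: Proof

### Proof of Lemma 3.1

Let $m=\lceil\delta^{-2}\rceil$ and $q=Hm^3$. There are $K<2^{\ell+1}$ words, and the condition on $S$ provides $Kq$ labels. At each step choose an independent, uniform bijection from $\{\text{words}\}\times\{1,\dots,q\}$ to these labels. Let $P_0,P_\delta$ be the laws of the output, averaged over this encoding.

**Removing the labels.** In an *ideal* experiment, labels are uniform and independent of everything else. The estimate is stopped, with output zero, if it requests more than $m$ episodes. Call its output laws $\tilde P_0,\tilde P_\delta$.

In the real experiment, reveal the bijections as needed. At a given step of episode $e$, the word and its uniform index repeat an earlier pair with probability at most $(e-1)/q$. Otherwise the label is uniform among those not yet seen at that step. So, given the entire past and the current word, the label is within $2(e-1)/q$ of uniform in total variation.

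The two experiments can thus be coupled to agree for $m$ episodes, except with probability $Hm^2/q=1/m$. The real experiment exceeds $m$ episodes with probability at most $n/m$. For either signal,
$$
\mathrm{TV}(P,\tilde P)\le2n\delta^2,
$$
and the ideal experiment uses at most $n+1\le2n$ episodes in expectation.

**Information in the signs.** Consider the ideal experiment with signal $\delta$. For $t\in\mathcal P'$, let $E_t$ be the event that none of the last $\ell$ transitions erased the memory. Its prior probability is $4^{-\ell}$.

Condition on all other erasure coins. Among the observations before $y_t$, the remaining $\ell$ coins affect at most $\ell$ signs. Each sign contributes a likelihood factor in $[1-\kappa,1+\kappa]$. Actions contribute no factor that depends on the coins, since they are chosen from past observations. As $\kappa\le4^{-\ell}\le1/(4\ell)$,
$$
\Pr(E_t\mid\text{past observations})\le4^{-\ell}\left(\frac{1+\kappa}{1-\kappa}\right)^\ell\le2\cdot4^{-\ell}.
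$$
Hence the conditional mean of $y_t$ is at most $2\delta$ in absolute value. With signal $0$, all signs are fair. A sign with mean $x$ has KL divergence at most $x^2$ from a fair sign. The chain rule gives
$$
\mathrm{KL}(\tilde P_\delta\|\tilde P_0)\le8nW\delta^2.
$$

**From information to variance.** The distance $d_H(P,Q)=\|\sqrt{dP}-\sqrt{dQ}\|_2$ satisfies $d_H^2\le2\mathrm{TV}$ and $d_H^2\le\mathrm{KL}$. By the triangle inequality,
$$
d_H(P_\delta,P_0)\le\zeta:=7\delta\sqrt{nW}\le\tfrac14.
$$
Let $X$ be the output and $\sigma^2$ its MSE. Cauchy–Schwarz gives
$$
|\mathbb E_\delta X-\mathbb E_0X|\le\zeta\big(\|X-f_0\|_{L^2(P_\delta)}+\|X-f_0\|_{L^2(P_0)}\big)\le\zeta(2\sigma+\Delta).
$$
The left side is at least $\Delta-2\sigma$, so $\sigma\ge0.3\Delta$. This proves (a).

If the bias is at most $\Delta/8$, the left side is at least $3\Delta/4$. Then $\sigma\ge\Delta/(4\zeta)\ge\Delta$. The variance is at least $\sigma^2-\Delta^2/64\ge\sigma^2/2$, which proves (b). ∎

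### Proof of Theorem 3.2

**(a)** Take $\ell=\lfloor H/2\rfloor$ and $\varepsilon=\eta/N$. We show that $\partial_\delta J_N(0)\ge cH$ at $\delta=0$. Since $J_N(0)$ is a polynomial in $\delta$, Lemma 3.1(b) with sufficiently small $\delta$ then gives the claim.

Write $\psi_t=\psi(a_{t-\ell},\dots,a_{t-1})$. Relative to signal $0$, the actions and signs of an episode have density
$$
\mathbb E_{\rm coins}\prod_{t\in\mathcal P'}(1+\kappa y_t\psi_t\mathbf 1_{E_t})=1+\delta\sum_{t\in\mathcal P'}y_t\psi_t+\text{higher powers of }\delta.
$$
Let $\Xi=\varepsilon\sum_{i\ge2}\phi_i$, and let the other variables refer to the first episode. By (1) and exchangeability,
$$
\partial_\delta F_N(\theta)\big|_{\delta=0}=\lambda\,\mathbb E\Psi(\theta'_N)+N\sum_{t\in\mathcal P'}\mathbb E\big[y_t\psi_tV_0(\theta+\varepsilon RU+\Xi)\big], \tag{8}
$$
with all expectations under signal $0$.

Reversing $\theta$ and all actions and signs reverses both $R$ and $U=\sum_t(a_t-\tanh\theta)$. The law of $RU$ is therefore even in $\theta$. When differentiating (8) at $\theta=0$, we may hold the law of $\theta_N'-\theta$ fixed in the first term, and the law of $\Xi$ fixed in the second. By (2), the first term contributes $\mathcal O(\sqrt H)$.

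Let $h(x)=\mathbb E V_0'(x+\Xi)$, with $\Xi$ drawn at $\theta=0$. Its first two derivatives are bounded. Also $\mathbb E\Xi^2\le\varepsilon^2(N^2/4+NH)\le2\eta^2$ and $V_0'=\frac12\mathrm{sech}^2$, so $h(0)\ge c$.

Average over $y_t$ using $\mathbb E[y f(y)]=\frac12\int_{-1}^1f'$. The second term becomes
$$
\frac\eta{2W}\sum_{t\in\mathcal P'}\mathbb E_\theta\big[\psi_tU\,h(\theta+\varepsilon R^{(t)}U)\big],
$$
where $R^{(t)}$ is $R$ with $y_t$ replaced by a uniform variable on $[-1,1]$. Replacing the last factor by $h(\theta)$ gives $\eta\lambda\Psi'(\theta)h(\theta)$. Its derivative at zero is $\eta\lambda\Psi''(0)h(0)\ge cH$.

The error $e=h(\theta+\varepsilon R^{(t)}U)-h(\theta)$ satisfies $|e|\le C\varepsilon|U|$ and $|\partial_\theta e|\le C\varepsilon(|U|+H)$. Therefore
$$
|\partial_\theta\mathbb E_\theta[\psi_tUe]|\le\mathbb E\big[U^2|e|+H|e|+|U||\partial_\theta e|\big]\le C\varepsilon H^{3/2}\le C\sqrt H.
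$$
Thus $\partial_\delta J_N(0)\ge cH-C\sqrt H$, as required.

**(b)** Take $\ell=\lfloor(\log N)/200\rfloor$ and $\delta=(28\sqrt n)^{-1}$. Apply Lemma 4.4, proved below, with both signals. Here
$$
\mathbb E_\theta R^2=\tfrac12+\tfrac\delta2\Psi(\theta)\tanh\theta,\qquad u_k'=-\mathrm{sech}^2\theta.
$$
So at $\theta=0$ we have $T=\mathcal O(\delta)$ with signal $\delta$, and $T=0$ with signal $0$.

The mean of $\xi$ is $\eta/2$ in both cases. Its variance is bounded, and changes by $\mathcal O(\delta)$ because the episode density is exactly $1+\delta y_H\psi_H$. By (1), (2) and (6), $A_1\ge c$, and $A_1$ changes by $\mathcal O(\delta\sqrt\ell)$. Finally, $V''(0)$ increases from zero to at least $c\delta\ell$. Hence
$$
\Delta\ge c\delta\ell-C\delta\sqrt\ell-CN^{-1/2}\ge c\log N/\sqrt N.
$$
Apply Lemma 3.1(a). ∎

### Proof of Theorem 3.3

Take $\ell=\lfloor\Lambda/200\rfloor$ and $\delta=\min\{16^{-\ell},(28\sqrt{nW})^{-1}\}$. Since $16^{-\ell}\ge e^{-\Lambda}\ge b$, we have $\delta\ge b/28$, with equality if $b=(nW)^{-1/2}$. There are enough states, because
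$$
64H^22^\ell\delta^{-6}\le C(nH)^52^{25\ell}\le CS^{5/6+1/8}\le S.
$$

For the Hessian, (1) and (2) give $\Delta\ge c\delta\ell$. For MAML, the adapted parameter is $\eta/2$ with either signal, so
$$
\Delta=\eta\lambda\delta\Psi''(0)V_\delta'(\eta/2)+\lambda\delta\Psi'(\eta/2)\ge c\delta\ell.
$$
Here we used $V_\delta'(\eta/2)\ge\frac12\mathrm{sech}^2(\eta/2)-\delta\sqrt\ell\ge c$ for large $\ell$. In both cases $b\le\Delta/8$ for large $\ell$. Both claims follow from Lemma 3.1. ∎

### Proof of Proposition 3.4

At $\theta=0$, every future reward has mean zero. The action-value function is therefore $ya/W$ at paid steps and zero elsewhere, for every kernel. It reveals nothing about the kernel.

We have $V'(0)=\mathbb E[W^{-1}\sum_{t\in\mathcal P}y_t]$. By (7), this average has variance $\mathcal O(1/W)$, which gives the first claim.

For the second, use $\psi(a)=\sin(\omega\sum_ia_i)$ and the preceding choices of $\ell,\delta$. Now $V_\delta=2\lambda\delta\Psi(\theta)\tanh\theta$, and
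$$
V_\delta''(0)=4\lambda\delta\,\ell\sin\omega\cos^{\ell-1}\omega\ge c\delta\sqrt\ell.
$$
The proof of Lemma 3.1 does not use the reward function, so part (b) applies. ∎

### Proof of Proposition 4.1

Fix $t$, and let $a=\max\{1,t-L+1\}$ and $Y_t=(r_t-r_t')B_j^{[a,t]}$. Then $\mathbb EY_t=\mathbb E[\nabla^jQ_{a,t}(s_a)]$. This equals $\nabla^jv_t$ if $a=1$. Otherwise it is within $C\rho^L$ of $\nabla^jv_t$, by Lemma A.1(b).

Let $\mathcal F_k$ contain both episodes through the states at step $k$, and let $\mathcal F_{H+1}$ contain everything. For $a\le k\le t$,
$$
\mathbb E[Y_t|\mathcal F_k]=\sum_{i=0}^j\binom ji\mathrm{Sym}\big(B_{j-i}^{[a,k)}\otimes\nabla^iQ_{k,t}(s_k)\big)-B_j^{[a,k)}Q_{k,t}(s_k').
$$
Replacing every $Q_{k,t}$ by $v_t$ costs at most $CL^{j/2}\rho^{t-k}$ in $L^4$. After the replacement, the term $i=0$ cancels the baseline. By (5), the remaining sum changes by at most $CL^{j/2-1}$ when $k$ increases by one.

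For $k\le a$, the conditional mean is $\mathbb E[\nabla^jQ_{a,t}(s_a)|s_k]$. By Lemma A.1(b) and mixing, it is within $C\rho^{t-k}$ of $\mathbb EY_t$. Also $\|Y_t\|_{L^4}\le CL^{j/2}$.

Consequently $c_{kt}=\|\mathbb E[Y_t|\mathcal F_{k+1}]-\mathbb E[Y_t|\mathcal F_k]\|_{L^4}$ vanishes for $k>t$, and otherwise
$$
c_{kt}\le CL^{j/2}\big(\rho^{t-k}+L^{-1}\mathbf 1\{t-k<L\}\big).
$$
All row and column sums of this array are at most $CL^{j/2}$. By (4),
$$
\|\hat D_j-\mathbb E\hat D_j\|_{L^4}^2\le\frac C{W^2}\sum_k\Big(\sum_{t\in\mathcal P}c_{kt}\Big)^2\le\frac{CL^{j/2}}{W^2}\sum_{t\in\mathcal P}\sum_kc_{kt}\le\frac{CL^j}W.\qquad∎
$$

### Proof of Proposition 4.2

If $\Lambda$ equals $H$ or $\log(1/b)$, use Proposition 4.1 with $L=\lceil C\Lambda\rceil$. Otherwise take $L=\lceil C\log S\rceil$. We add a correction that removes the bias exactly.

The omitted terms are $W^{-1}\mathbb E[r_t\beta_{\mathbf k}]$, with $t\in\mathcal P$, $\mathbf k\in[1,t]^j$ and $\min_ik_i\le t-L$. The sorted times $k_1,\dots,k_j,t$ have a gap, from $p$ to $p+d$, with $d\ge L/j$. Up to the order of indices, the expectation is $\mathbb E[X\otimes Y]$, where $X$ precedes the gap, $Y$ follows it, both are bounded, and $\mathbb EX=0$.

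**Sampling from a given state.** To sample a continuation from $s$ at step $k$, run fresh episodes of $\pi_\theta$ until one visits $s$, and keep its suffix. The expected cost is $1/\Pr(s_k=s)$. If $s$ itself has the law of $s_k$, the expected cost is at most $S$.

**Coupling.** Draw two independent episodes and record $X$ from the first. Keep their states at step $p+1$, discarding what follows. Advance the two states by $t_{\rm mix}$ steps at a time, without passing step $p+d$, as follows.

1. If the states agree, stop and output zero.
2. Otherwise sample $16S$ continuations from each, and form the two empirical laws of the state $t_{\rm mix}$ steps later.
3. Draw the next pair of states from a maximal coupling of these empirical laws.

At the end, output zero if the states agree. Otherwise sample one continuation from each and output $X\otimes(Y-Y')$.

Each empirical law has the true transition law as its conditional mean. So each coordinate follows the true chain, if we imagine the two continuing together after they meet. The second chain is independent of $X$. The output therefore has mean $\mathbb E[X\otimes Y]$, and its expected cost is at most $2+32HS^2+2S\le36HS^2$.

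Each empirical law has expected total variation error at most $\frac12\sqrt{S/(16S)}=\frac18$. Each round thus merges the states with conditional probability at least $1-\frac14-\frac28=\frac12$. The output is bounded, and is nonzero with probability at most $C\rho^L$.

**Rare correction.** With probability $\alpha=(36H^{j+2}S^2)^{-1}$, run this procedure for all of the at most $H^{j+1}$ omitted terms. Add the sum of the outputs, divided by $\alpha W$, to $\hat D_j$. The result is unbiased and has budget $3$. The correction has $L^4$ norm at most $C\alpha^{-1}H^j\rho^{L/4}$. Since $H\le S$, this is at most $1/H\le W^{-1/2}$ when the constant in $L$ is large enough. ∎

### Proof of Theorem 4.3

It suffices to obtain budget $\mathcal O(n)$ and bias $\mathcal O(b)$ for integers $n\ge\Lambda^2$, since both can be rescaled by constants.

Let $x_m$ be $\theta$ plus $\eta$ times an average of $m$ copies of $\tilde D_1(\theta)$, and let $\bar x=\mathbb Ex_m$. By (4), $\|x_m-\bar x\|_{L^4}\le C\sqrt{\Lambda/(mW)}$.

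The base estimate averages $n$ copies of $\tilde D_1(x_n)$. Its mean is $\mathbb E\nabla V(x_n)+\mathcal O(b)$. Since $\nabla V$ is Lipschitz, its variance is $\mathcal O(\Lambda/(nW)+b^2)$.

At level $i\ge0$, put $m=2^in$ and draw independent copies $y,z$ of $x_m$. Then $x=(y+z)/2$ has the law of $x_{2m}$. With $d=(y-z)/2$,
$$
\nabla V(x)-\frac{\nabla V(y)+\nabla V(z)}2=-\frac12\int_{-1}^1(1-|s|)\,\nabla^3V(x+sd)[d,d]\,ds.
$$
Draw $s$ with density $1-|s|$, and replace $\nabla^3V$ by an average of $m$ copies of $\tilde D_3$. The resulting variable $X_i$ satisfies
$$
\mathbb EX_i=\mathbb E\nabla V(x_{2m})-\mathbb E\nabla V(x_m)+\mathcal O(2^{-i}b),
$$
$$
\mathbb E\|X_i\|^2\le C\Big(\frac\Lambda{mW}\Big)^2\Big(1+\frac{\Lambda^3}m\Big)\le C4^{-i}\frac{\Lambda^2}{nW}.
$$
Independently for each $i$, add $2^{3i/2}X_i$ to the base estimate with probability $2^{-3i/2}$. The expected costs sum to $\mathcal O(n)$, and the added variances sum to $\mathcal O(\Lambda^2/(nW))$. The means telescope to $\nabla V(\bar x)+\mathcal O(b)$, which is $\nabla V(\theta+\eta\nabla V(\theta))+\mathcal O(b)$.

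Finally, multiply by $I$ plus $\eta$ times an independent average of $n$ copies of $\tilde D_2(\theta)$. Both factors have bounded means (in operator norm for the matrix) and variance at most $C(\Lambda^2/(nW)+b^2)\le C$. Independence gives the claim. ∎

### Proof of Lemma 4.4

Let $\varepsilon=\eta/N$ and $\theta^-=\theta+\varepsilon\sum_{i\ge2}\phi_i$. Define $h(x)=\mathbb EV(\theta^-+x)$, with the law of $\theta^-$ held fixed. The product rule and exchangeability give
$$
J_N=\mathbb E\nabla V(\theta_N')+N\,\nabla\mathbb E_\theta[h(\varepsilon RU)]. \tag{9}
$$
Expand $h$ to third order at zero. Its derivatives there are $\tilde A_j=\mathbb E\nabla^jV(\theta^-)$, which are bounded by Lemma A.1.

**First order.** Since $\mathbb E[RU]=\nabla V$, the contribution to (9) is $\eta\nabla^2V(\theta)\tilde A_1$.

**Second order.** From $U^{\otimes2}=B_2^{[1,H]}-\nabla U$, we get
$$
\nabla\mathbb E[R^2U^{\otimes2}]=\nabla^3\mathbb E[R^2]+HT.
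$$
Powers of $R$ are averages of products of single-step rewards. So Lemma A.1 bounds both $\nabla^3\mathbb E[R^2]$ and $T$ by $C$. The contribution is $\frac{\eta^2H}{2N}T[\tilde A_2]+\mathcal O(1/N)$.

**Third order.** From $B_3^{[1,H]}=U^{\otimes3}+3\,\mathrm{Sym}(U\otimes\nabla U)+\nabla^2U$, we get
$$
\mathbb E[R^3U^{\otimes3}]=\nabla^3\mathbb E[R^3]-3\,\mathrm{Sym}\nabla\mathbb E[R^3\nabla U]+2\,\mathbb E[R^3\nabla^2U].
$$
By Lemma A.1, its gradient is $\mathcal O(H)$. The contribution is $\mathcal O(H/N^2)$.

**Remainder.** The remainder $e$ satisfies $|e(x)|\le C\|x\|^4$ and $\|\nabla e(x)\|\le C\|x\|^3$. Its contribution is at most
$$
CN\varepsilon^4\,\mathbb E\big[\|U\|^5+H\|U\|^3\big]\le CH^{5/2}/N^3\le CN^{-1/2}.
$$

It remains to pass to $A_1,A_2$. Replacing $\theta^-$ by $\theta_N'$ changes $\tilde A_j$ by at most $C\varepsilon\sqrt H$. Next, replace the $\phi_i$ one at a time by Gaussians with the same mean and covariance. The Taylor terms of orders up to two cancel at each replacement, and $\nabla^{j+3}V$ is bounded for $j\le2$. The total change is at most $CN\varepsilon^3H^{3/2}$. Both errors are $\mathcal O(N^{-1/2})$. ∎

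### Proof of Theorem 4.5

The four sampling steps use $4N$, $N$, $2N$ and $N$ episodes. Choose the constant in $L$ so that all truncation biases are at most $1/N$. Proposition 4.1 gives $\bar D_j$ an MSE of $\mathcal O(L^j/N)$.

With $U$ in place of $U_{\rm loc}$, step 4 would be unbiased for $T$. Lemma A.1(a) bounds the omitted part by $C\rho^L$. Since $\mathbb E\|U_{\rm loc}\|^2\le CL$, the MSE of $\hat T$ is $\mathcal O(L/N)$.

Given $\bar D_1$ and the $\phi_i$, the $\xi_m$ are independent Gaussians. Their mean is within $C\sqrt{L/N}$ of $\mathbb E\xi$ in $L^2$. Their covariance is $\varepsilon^2\sum_i\phi_i\phi_i^\top$, while that of $\xi$ is $\varepsilon^2N(\mathbb E\phi\phi^\top-\nabla V\nabla V^\top)$. The two differ in $L^2$ by at most
$$
C\varepsilon^2(H\sqrt N+N)\le CN^{-1/2}.
$$
By (6), the conditional mean of $\hat A_j$ is within $C\sqrt{L/N}$ of $A_j$ in $L^2$. Its conditional variance is $\mathcal O(L^j/N)$.

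The targets $\nabla^2V,T,A_1,A_2$ are bounded, and $(\bar D_2,\hat T)$ is independent of $(\hat A_1,\hat A_2)$. Both products in step 5 therefore have MSE $\mathcal O(L^2/N)$. Lemma 4.4 completes the proof. ∎

### Proof of Corollary 6.3

By Lemma A.1, $\bar F$ has a bounded, Lipschitz gradient, and $|\bar F|\le1$. At each iteration, sample a task and apply Theorem 4.3 with $b=\epsilon$ and $n=\lceil C\log^2(1/\epsilon)\rceil$. The estimate has bias at most $\epsilon$ and bounded second moment. With step size $\alpha$, smoothness gives
$$
\mathbb E\bar F(\theta_{k+1})\ge\mathbb E\bar F(\theta_k)+\tfrac\alpha2\mathbb E\|\nabla\bar F(\theta_k)\|^2-\tfrac\alpha2\epsilon^2-C\alpha^2.
$$
Take $\alpha=\epsilon^2$, sum over $\lceil\epsilon^{-4}\rceil$ iterations, and return a uniformly chosen iterate. ∎
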